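\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}

\title{PairRank Revisited: A Short Regret Proof\\ by the Law of Large Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning to rank (OL2R) fits a ranker to clicks on the lists that the ranker itself has served. For the pairwise algorithm PairRank, Jia, Wang, Guo and Wang bounded the expected number of mis-ordered pairs over $T$ rounds by $O(d\log^4 T)$. Their analysis combines self-normalized concentration, random matrix theory and an elliptical potential argument. We prove their theorem with none of these tools. The law of large numbers, applied twice, shows that PairRank makes no mistake after a random round of small expectation. Under the hypotheses of the original proof, the regret is at most the first term of the original bound, which improves the rate to $O(d+\log T)$.
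\end{abstract}

\section{Introduction}

Online learning to rank (OL2R) lets a retrieval system learn from clicks while it is in service \cite{yue,zoghi,toprank}. Users see every list that the system tries, so the central question is how many ranking errors the learning costs. PairRank, due to Jia et al.~\cite{pairrank}, trains a logistic model of pairwise preferences and shuffles only the documents that its confidence intervals cannot separate. The main theorem of \cite{pairrank} is an explicit, gap-dependent bound on the expected number of mis-ordered pairs.

The proof of that theorem has many stages. A self-normalized martingale inequality \cite{abbasi} validates the confidence intervals, and a random matrix theorem \cite{vershynin} controls the design matrix. A second use of the self-normalized inequality bounds the probability that a pair is uncertain. Uncertain pairs are then converted to mis-ordered pairs block by block, reweighted for partial examination, expressed through the observed pairs, and summed by the elliptical potential lemma.

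In this work, we bound the time of the \emph{last} mistake instead. For this purpose the confidence intervals never have to contain the truth. The served list is ideal as soon as the interval width and the estimation error together fall below the gap. The width is given by a formula, and the error has to beat only a fixed constant, so a law of large numbers is precise enough.

The proof consists of one probabilistic lemma and one deterministic lemma, both proved here. The only result we quote is the maximal inequality for nonnegative supermartingales. We recover the explicit inequality of \cite{pairrank} with its constants, apart from a misprinted sign (Remark~\ref{rem:strength}), and we show that its first term suffices.

\section{Related Work}

The analyses closest to ours fall into two groups. The first follows the pairs whose order is unresolved. TopRank \cite{toprank} does this for a fixed set of items, and PairRank \cite{pairrank} for documents described by features. Jia and Wang carried the PairRank analysis to neural rankers \cite{olranknet} and to exploration by perturbed feedback \cite{perturbed}, with bounds of order $\log^2 T$ for those algorithms. These proofs still estimate the probability that a pair is uncertain and sum it over time.

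The second group proves bounded regret for linear contextual bandits with a gap and diverse features \cite{hao,wu,papini}. We take our plan from Hao et al.~\cite{hao} and Papini et al.~\cite{papini}: when the smallest eigenvalue of the design matrix grows linearly, the instantaneous regret eventually vanishes. The proof in \cite{papini} uses confidence ellipsoids, matrix concentration and a prior logarithmic regret bound. We need none of them, partly because the diversity hypothesis of \cite{pairrank} concerns the training data directly.

Our individual ingredients are classical. The curvature estimate is that of Filippi et al.~\cite{filippi}, and it also appears in \cite{pairrank}. Bounding the error by a noise sum divided by the smallest eigenvalue is common in the study of greedy bandit algorithms \cite{bastani,kannan}. Counting failures of the law of large numbers goes back to Hsu and Robbins \cite{hsu}, and den Boer and Zwart \cite{denboer} use last failure times for quasi-likelihood estimators. The hyperbolic cosine supermartingale is that of Pinelis \cite{pinelis}; see also \cite{kallenberg}. Our contribution is to show that these elementary steps give the whole PairRank theorem.

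\section{Method}

We recall the setting and the algorithm of \cite{pairrank}, and then state the analysis. Complete proofs are in the appendix.

\subsection{Problem Formulation}

In round $t=1,\dots,T$, a query brings $L_t\le L_{\max}$ documents with features $x_i^t\in\mathbb{R}^d$, where $\|x_i^t\|\le u$. Write $x_{ij}^t=x_i^t-x_j^t$ and $\sigma(s)=1/(1+e^{-s})$. An unknown $\theta^*\in\Theta=\{\theta:\|\theta\|\le Q\}$ defines the ideal list $\tau_t^*$, which sorts the documents by decreasing score $(x_i^t)^\top\theta^*$. The ranker serves a list $\tau_t$, and its regret is
\[
R_T=\E\sum_{t=1}^T K(\tau_t,\tau_t^*),
\]
where $K$ counts the pairs on which two lists disagree.

Training data come from a fixed family of disjoint pairs of positions. When both documents of such a pair are examined and exactly one is clicked, the ranker records their feature difference $z$ and a label $y\in\{0,1\}$ that says whether the first was clicked. List these training pairs in order of arrival as $(z_1,y_1),(z_2,y_2),\dots$, regarded as an infinite sequence. Thus $\|z_k\|\le 2u$. Let $n_t$ be the number recorded before round $t$, and let $o_{\max}\ge2$ bound the number of positions examined in a round.

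We use four hypotheses, all taken from the proof in \cite{pairrank}.
\begin{itemize}
\item[(A1)] \emph{Noise.} Given $z_k$ and the earlier training pairs, $\epsilon_k=y_k-\sigma(z_k^\top\theta^*)$ has mean zero and is $R$-sub-Gaussian.
\item[(A2)] \emph{Gap.} $|\sigma((x_{ij}^t)^\top\theta^*)-\frac12|\ge\Delta>0$ for all $t\le T$ and $i\ne j$.
\item[(A3)] \emph{Diversity.} $\E[z_kz_k^\top\mid z_1,\dots,z_{k-1}]\succeq\kappa I$ for all $k$, where $\kappa>0$.
\item[(A4)] \emph{Feedback.} $n_t\ge t-1$ for all $t\le T$.
\end{itemize}
Hypothesis (A1) is Proposition~1 of \cite{pairrank}, in the form applied in its Appendix~B.2, and $\Delta$ is its $\Delta_{\min}$. Its Appendix~C.1 treats the $z_k$ as independent draws with second moment matrix $\Sigma$, which gives (A3) with $\kappa=\lambda_{\min}(\Sigma)$. The same appendix uses (A4) in the form $n\ge t$.

\subsection{Online Pairwise Learning to Rank}

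\subsubsection{The Estimator}

Fix a round $t$ and let $n=n_t$. The regularized cross-entropy loss $\Loss_t$ and the design matrix $M_t$ satisfy
\[
\nabla\Loss_t(\theta)=\sum_{k\le n}\big(\sigma(z_k^\top\theta)-y_k\big)z_k+\lambda\theta,
\qquad M_t=\lambda I+V_n,\qquad V_n=\sum_{k\le n}z_kz_k^\top,
\]
with $\lambda>0$. Write $\|v\|_A=\sqrt{v^\top Av}$. The estimator analyzed in \cite[Appendix~B.1]{pairrank} is the minimizer of $\Loss_t$ projected to $\Theta$, in the sense that
\begin{equation}\label{eq:estimator}
\hat\theta_t\in\operatorname*{argmin}_{\theta\in\Theta}\|\nabla\Loss_t(\theta)\|_{M_t^{-1}}.
\end{equation}

\subsubsection{Uncertainty and Exploration}

The Lipschitz constant of $\sigma$ is $k_\mu=\frac14$. Let $c_\mu\in(0,\frac14]$ be the infimum of $\dot\sigma(x^\top\theta)$ over $\theta\in\Theta$ and all possible feature differences $x$. For an input $\delta_1\in(0,\frac12)$, put $\ell=\log(1/\delta_1^2)>1$ and
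\[
\alpha_t=\frac{2k_\mu}{c_\mu}\Big(R\sqrt{\log\det(M_t/\lambda)+\ell}+\sqrt\lambda\,Q\Big).
\]

\begin{definition}[Certain rank order \cite{pairrank}]
The ordered pair $(i,j)$ is \emph{certain} in round $t$ if
$\sigma((x_{ij}^t)^\top\hat\theta_t)-\alpha_t\|x_{ij}^t\|_{M_t^{-1}}>\frac12$.
\end{definition}

PairRank joins two documents when neither of their orders is certain. It arranges the connected components, called blocks, according to the certain orders, and it shuffles inside each block. We need one consequence of this rule: if every correctly ordered pair is certain, then $\tau_t=\tau_t^*$. Indeed, $(i,j)$ and $(j,i)$ cannot both be certain, so the blocks are single documents in the correct order. This holds for both shuffling rules of \cite{pairrank}.

\subsection{Regret Analysis}

All the concentration we need is in the following law of large numbers, proved in Appendix~\ref{app:lln}. Throughout, $\sup\emptyset=0$.

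\begin{lemma}\label{lem:lln}
Let $(W_n)$ be a martingale in a Euclidean space with $W_0=0$ and $\|W_n-W_{n-1}\|\le B$. For $\eta>0$, the time $N=\sup\{n:\|W_n\|>\eta n\}$ satisfies $\E N\le4B^2/\eta^2$.
\end{lemma}

For $\beta\in(0,\frac12)$, the constants of \cite{pairrank} are
\[
a=\frac{4k_\mu^2u^2}{\beta^2c_\mu^2\Delta^2}\ \ge\ \frac{u^2}{c_\mu^2\Delta^2},
\qquad b=R^2+4\sqrt\lambda\,QR.
\]
We also use the noise sum and a deterministic sequence,
\[
S_n=\sum_{k\le n}\epsilon_kz_k,\qquad
h_n=R\sqrt{d\log\Big(1+\frac{4u^2n}{d\lambda}\Big)+\ell}+2\sqrt\lambda\,Q .
\]

\begin{lemma}\label{lem:ideal}
PairRank serves $\tau_t=\tau_t^*$ whenever $n=n_t$ satisfies
\[
\text{(i)}\ \ \lambda_{\min}(V_n)\ge\tfrac45\kappa n,\qquad
\text{(ii)}\ \ \sqrt a\,\|S_n\|\le\tfrac15\kappa n,\qquad
\text{(iii)}\ \ ah_n^2\le\tfrac7{16}\kappa n .
\]
\end{lemma}

\begin{proof}[Proof Sketch]
By strong convexity of the loss, the error of an estimated preference plus the width of its interval is at most $\Delta\sqrt a\,(h_n/\sqrt\mu+\|S_n\|/\mu)$, where $\mu=\frac45\kappa n$. This is less than $\Delta$. See Appendix~\ref{app:ideal}.
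\end{proof}

The bound of \cite{pairrank} is expressed through the time
\[
t'=\frac1{\kappa^2}\bigg(c_1\sqrt d+c_2\sqrt{\log\frac1{\delta_2}}+abd\sqrt{\frac{o_{\max}u^2}{d\lambda}}\bigg)^{2}
+\frac{2ab\ell+8a\lambda Q^2-\lambda}{\kappa},
\]
where $c_1,c_2$ are unspecified positive constants. We allow any $c_1,c_2\ge0$. That bound also involves the least probability $p^*>0$ that a list is examined in full, and $w=\sum_{s=t'}^T(L_{\max}^2-2L_{\max})u^2/\lambda_{\min}(M_s)$. Neither plays a role in our proof.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $\delta_1,\delta_2,\beta\in(0,\frac12)$. The time of the last mistake, $T^\dagger=\sup\{t\le T:\tau_t\ne\tau_t^*\}$, satisfies $\E T^\dagger\le2t'$. Hence
\begin{equation}\label{eq:new}
R_T\le L_{\max}^2\min\{t',T\}.
\end{equation}
In particular, for every $\gamma\in[0,1]$,
\begin{equation}\label{eq:old}
R_T\le t'L_{\max}^2+\gamma(T-t')L_{\max}^2
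+\frac{(1-\delta_1)(1-\delta_2)}{(p^*)^2}
\Big(2adL_{\max}\log\Big(1+\frac{o_{\max}Tu^2}{2d\lambda}\Big)+aw\Big)^2 .
\end{equation}
For $\delta_1=\delta_2=1/T$, the regret is $O(d+\log T)$, and therefore $O(d\log^4T)$.
\end{theorem}

\begin{proof}[Proof Sketch]
Lemma~\ref{lem:lln} bounds the last $n$ at which (i) or (ii) fails. Condition (iii) is deterministic and holds for large $n$, because $h_n^2$ grows logarithmically. From then on Lemma~\ref{lem:ideal} applies in every round. See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}\label{rem:strength}
Inequality \eqref{eq:old} is Theorem~1 of \cite{pairrank}. The regret decomposition in Appendix~C.2 of that paper has $\gamma=\delta_2+(1-\delta_2)\delta_1$, while the theorem is printed with $\gamma=\delta_2-(1-\delta_2)\delta_1$. We cover the first value always, and the second whenever it is nonnegative, as it is for $\delta_1=\delta_2$. No negative value can be correct: for $L_{\max}=2$ we have $w=0$, and the right side would tend to $-\infty$ with $T$.

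As in \cite{pairrank}, the $O(\cdot)$ notation holds the other problem parameters fixed. These include $\kappa$, which is at most $4u^2/d$. For fixed $\delta_1$ and $\delta_2$, \eqref{eq:new} bounds the regret uniformly in $T$.
\end{remark}

\begin{remark}\label{rem:hyp}
Hypotheses (A3) and (A4) concern the pairs that are actually recorded, and like \cite{pairrank} we do not derive them from a click model. Some form of (A4) is necessary. A user who clicks every document has $p^*=1$ but supplies no training pair, so the list stays shuffled forever. Appendix~\ref{app:variants}, which is not needed for Theorem~\ref{thm:main}, relaxes (A4) and shows that the projection in \eqref{eq:estimator} can be omitted.
\end{remark}

\section{Conclusion}

The regret theorem for PairRank follows from the convergence of two averages, the design matrix and the noise. Once both are close to their means and the intervals are narrow, every list is ideal, and there are no uncertain pairs left to count. The argument uses nothing about how blocks are shuffled, because diversity of the training pairs already supplies the information. An analysis that explains the benefit of the shuffling will therefore have to weaken that hypothesis.

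\appendix

\section{Preliminaries}\label{app:lln}

We use Ville's maximal inequality \cite{ville}: a nonnegative supermartingale with $Z_0=1$ satisfies $\P(\sup_nZ_n\ge s)\le1/s$ for every $s>0$.

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Rescale so that $B=1$. Condition on the past up to time $n$, and write $r=\|W_n\|$ and $\xi=W_{n+1}-W_n$. Then
\[
\|W_{n+1}\|^2\le r^2+1+2\langle W_n,\xi\rangle .
\]
The right side lies in $[(r-1)^2,(r+1)^2]$, and its conditional mean is the midpoint of that interval. The function $s\mapsto\cosh(\eta\sqrt s)$ is increasing and convex on $[0,\infty)$, since its power series has nonnegative coefficients. Bounding it by its chord gives
\[
\E\big[\cosh(\eta\|W_{n+1}\|)\,\big|\,\text{past}\big]
\le\frac{\cosh(\eta r-\eta)+\cosh(\eta r+\eta)}2
=\cosh(\eta r)\cosh\eta\le\cosh(\eta r)\,e^{\eta^2/2}.
\]
So $Z_n=e^{-n\eta^2/2}\cosh(\eta\|W_n\|)$ is a nonnegative supermartingale with $Z_0=1$. If $N\ge m\ge1$, then $\|W_n\|>\eta n$ for some $n\ge m$, and for this $n$ we have $Z_n\ge\frac12e^{m\eta^2/2}$. Therefore
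\[
\E N=\sum_{m\ge1}\P(N\ge m)\le\sum_{m\ge1}2e^{-m\eta^2/2}\le\frac4{\eta^2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:ideal}}\label{app:ideal}

Drop the index $t$. Put $\mu=\frac45\kappa n$, which is positive by (iii), and $\nu=\sqrt\lambda\,Q+\|S_n\|/\sqrt\mu$. We have $M\succeq\lambda I$, and $M\succeq\mu I$ by (i). Hence $\nabla\Loss(\theta^*)=\lambda\theta^*-S_n$ has $M^{-1}$-norm at most $\nu$. By \eqref{eq:estimator}, so does $\nabla\Loss(\hat\theta)$.

On the convex set $\Theta$, the Hessian $\lambda I+\sum_{k\le n}\dot\sigma(z_k^\top\theta)z_kz_k^\top$ of the loss is at least $c_\mu M$. With $v=\hat\theta-\theta^*$, this and the Cauchy--Schwarz inequality give
\[
c_\mu\|v\|_M^2\le v^\top\big(\nabla\Loss(\hat\theta)-\nabla\Loss(\theta^*)\big)\le2\nu\|v\|_M,
\]
so that
\begin{equation}\label{eq:error}
\|\hat\theta-\theta^*\|_M\le2\nu/c_\mu .
\end{equation}
The arithmetic--geometric mean inequality for the eigenvalues of $M$ gives $\det(M/\lambda)\le(1+4u^2n/(d\lambda))^d$. Thus $\alpha\le(h_n-\sqrt\lambda\,Q)/(2c_\mu)$.

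Let $i$ precede $j$ in the ideal list, and let $x=x_{ij}$. Then $\|x\|_{M^{-1}}\le2u/\sqrt\mu$. Since $\sigma$ is $\frac14$-Lipschitz and $u/c_\mu\le\Delta\sqrt a$,
\begin{align*}
\big|\sigma(x^\top\hat\theta)-\sigma(x^\top\theta^*)\big|+\alpha\|x\|_{M^{-1}}
&\le\frac{2u}{\sqrt\mu}\Big(\frac{\nu}{2c_\mu}+\alpha\Big)
\le\Delta\sqrt a\,\Big(\frac{h_n}{\sqrt\mu}+\frac{\|S_n\|}{\mu}\Big)\\
&\le\Delta\Big(\frac{\sqrt{35}}8+\frac14\Big)<\Delta,
\end{align*}
where the second line uses (iii) and (ii). By (A2), $\sigma(x^\top\theta^*)\ge\frac12+\Delta$, so $(i,j)$ is certain. This holds for every correctly ordered pair, and the served list is ideal. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The last mistake}

Let $N_1,N_2,N_3$ be the suprema of the integers $n\ge0$ at which (i), (ii), (iii) fail, respectively.

The matrices $W_n=V_n-\sum_{k\le n}\E[z_kz_k^\top\mid z_1,\dots,z_{k-1}]$ form a martingale whose increments have Frobenius norm at most $8u^2$. This Euclidean norm dominates the operator norm, so by (A3) condition (i) holds whenever $\|W_n\|_F\le\kappa n/5$. By (A1), $(S_n)$ is a martingale whose increments have norm at most $2u$. Applying Lemma~\ref{lem:lln} to each gives
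\[
\E N_1\le6400\,u^4/\kappa^2,\qquad \E N_2\le400\,au^2/\kappa^2 .
\]
If $\tau_t\ne\tau_t^*$, then (A4) and Lemma~\ref{lem:ideal} give $t\le1+n_t\le1+N_1+N_2+N_3$. Also $a\ge64u^2$, because $c_\mu\le\frac14$ and $\Delta\le\frac12$. Therefore
\begin{equation}\label{eq:last}
\E T^\dagger\le\E[1+N_1+N_2+N_3]\le1+500\,au^2/\kappa^2+N_3 .
\end{equation}
The number $N_3$ is deterministic and finite. It remains to check that the right side of \eqref{eq:last} is at most $2t'$.

\subsection{Comparison with the original constants}

Put
\[
t_1=\frac{2a^2b^2du^2}{\lambda\kappa^2},\qquad t_2=\frac{a(b\ell+4\lambda Q^2)}\kappa,
\qquad\text{so that}\qquad t'\ge t_1+2t_2-\frac\lambda\kappa .
\]
The parameters obey three relations:
\begin{itemize}
\item Taking traces in (A3) gives $d\kappa\le4u^2$, and so $au^2/\kappa^2\ge4$.
\item The Lipschitz bound gives $\Delta\le uQ/2$, and so $aQ^2\ge4/c_\mu^2\ge64$.
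\item A sub-Gaussian parameter bounds the variance, which for $\epsilon_1$ given $z_1$ is $\dot\sigma(z_1^\top\theta^*)$. So $R^2\ge c_\mu$ and $aQ^2R^2\ge4/c_\mu\ge16$.
\end{itemize}
Together with $b^2\ge16\lambda Q^2R^2$, they yield
\[
t_1\ge512\,au^2/\kappa^2\ge1+500\,au^2/\kappa^2,\qquad t_2\ge256\,\lambda/\kappa .
\]

Let $n\ge\frac45(t_1+4t_2)$ and $\rho=4u^2n/(d\lambda)$. Then $\rho\ge\kappa n/\lambda\ge28^2$, and in this range $\log(1+\rho)\le\sqrt\rho/4$. Since $X=d\log(1+\rho)+\ell$ exceeds $1$, we have $h_n^2=(R\sqrt X+2\sqrt\lambda\,Q)^2\le bX+4\lambda Q^2$. Hence
\[
\frac{ah_n^2}\kappa\le\frac{abd\sqrt\rho}{4\kappa}+t_2
=\sqrt{\frac{t_1n}8}+t_2\le\frac n8+\frac{t_1}4+t_2\le\frac{7n}{16},
\]
which is (iii). So $N_3\le\frac45(t_1+4t_2)$, and the right side of \eqref{eq:last} is at most $\frac95t_1+\frac{16}5t_2\le2t'$.

A round costs at most $L_{\max}^2/2$ and $T^\dagger\le T$, which proves \eqref{eq:new}. Inequality \eqref{eq:old} follows because $\min\{t',T\}\le t'+\gamma(T-t')$ and its last term is nonnegative. Finally, $t'=O(d+\log(1/\delta_1)+\log(1/\delta_2))$ gives the rate. \qed

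\section{Variants in Remark~\ref{rem:hyp}}\label{app:variants}

\paragraph{Sparser feedback.}
If (A4) holds only for $t\ge t'$, then $T^\dagger\le\max\{t',1+N_3\}+N_1+N_2$. Since $\E[N_1+N_2]\le t_1\le t'$, Theorem~\ref{thm:main} is unchanged.

Suppose instead that each round supplies a training pair with probability at least $p>0$, given the earlier rounds. Let $F_t$ be the event that one of (i)--(iii) fails at $n_t$. It is determined by the earlier rounds. The rounds in which $F_t$ occurs and $n_{t+1}>n_t$ have distinct values of $n_t$, all at most $N_1+N_2+N_3$. Thus
\[
p\sum_{t\le T}\P(F_t)\le\sum_{t\le T}\P(F_t,\ n_{t+1}>n_t)\le\E[1+N_1+N_2+N_3]\le2t',
\]
and Lemma~\ref{lem:ideal} gives $R_T\le t'L_{\max}^2/p$.

\paragraph{No projection.}
Algorithm~1 of \cite{pairrank} is displayed with the unconstrained minimizer of $\Loss_t$. To cover it, we only need \eqref{eq:error} for that minimizer under (i)--(iii). We use a localization argument in the manner of \cite{chen}, with the notation of Appendix~\ref{app:ideal}.

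Let $r=2\nu/c_\mu$ and take any $v$ with $\|v\|_M=r$. Since $\sqrt\lambda\,Q\le h_n/2$,
\[
|z_k^\top v|\le2ur/\sqrt\mu\le4\Delta\big(\tfrac38+\tfrac14\big)\le\tfrac54 .
\]
The function $\log\dot\sigma$ is $1$-Lipschitz, so the Hessian of $\Loss$ at $\theta^*+sv$ is at least $e^{-5s/4}c_\mu M$ for $s\ge0$. By Jensen's inequality,
\[
v^\top\nabla\Loss(\theta^*+v)\ge-r\nu+c_\mu r^2\int_0^1e^{-5s/4}\,ds
\ge c_\mu r^2\big(e^{-5/8}-\tfrac12\big)>0 .
\]
The convex function $\Loss$ therefore increases along every ray from $\theta^*$ once the ray leaves the ellipsoid $\|\theta-\theta^*\|_M\le r$. Its minimizer lies in that ellipsoid, which is \eqref{eq:error}.

\end{document}
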